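# THE DIMENSION DEPENDENCE OF CONTINUAL FINITE-SUM MINIMAX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the number of incremental first-order oracle calls needed to output an $\epsilon$-saddle point of every prefix average of $n$ functions of at most $d$ variables. Each function is $L$-smooth and $\mu$-strongly-convex-strongly-concave on the whole space, with gradient bounded by $G$ on the feasible set. Let $\kappa=L/\mu$, $K=G/\sqrt{\mu\epsilon}$ and $N=\min\{n,K^2\}$. If $d\ge3$, $\kappa$ exceeds an absolute constant and $N\ge\kappa^4$, we show that the optimal worst-case complexity is
$$\min\Big\{n^2,\ \min\{d^{3/2}\sqrt\kappa,\ \kappa\}\,K\sqrt N\Big\}$$
up to logarithmic factors. Thus the cost of coupling the two players grows as $d^{3/2}$ and saturates at dimension about $\kappa^{1/3}$. The lower bound holds for all randomized algorithms. Its hard components are value functions of a sparse recovery problem. The matching algorithm replaces the usual snapshot gradient by affine combinations of gradients at several snapshots.

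## 1 INTRODUCTION

In continual finite-sum minimax optimization, functions $f_1,\dots,f_n$ arrive one at a time. At stage $i$, an algorithm must approximately solve
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ g_i(x,y):=\frac1i\sum_{j=1}^i f_j(x,y).\tag{1}$$
This problem was studied in *Efficient Stochastic Algorithms for Continual Finite-Sum Minimax Optimization*, which we cite as [S]. In our notation, its CSVRE method makes $\tilde{\mathcal O}(\kappa K+n\kappa^2+n(\kappa K)^{2/3})$ incremental first-order oracle (IFO) calls.

The lower bound in [S] is imported from minimization through *decoupled* components, which are sums of a function of $x$ and a function of $y$. It therefore cannot measure the cost of interaction between the players. That interaction removes cocoercivity, the property that keeps the variance of a snapshot estimator small in minimization. We ask how much this loss costs, and how many variables it takes to incur the cost.

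We show that the answer is governed by
$$\Gamma:=\min\{d^{3/2}\sqrt\kappa,\ \kappa\}.$$
Under Assumption 3.1, with $d\ge3$, sufficiently large $\kappa$ and $N\ge\kappa^4$, the complexity of Problem (1) is $\tilde\Theta(\min\{n^2,\Gamma K\sqrt N\})$. In the same range, decoupled components can be handled with $\sqrt\kappa$ in place of $\Gamma$, whatever the dimension. Table 1 compares these bounds with earlier ones.

The exponent $3/2$ arises as follows. A monotone operator need not vary slowly along the saddle-point path, but it must nearly preserve affine relations among points of the path. Exploiting this takes about $d$ snapshots, and the interpolation coefficients have $\ell_1$-norm about $\sqrt d$. Our main construction shows that no algorithm avoids either factor.

Table 1: IFO bounds for Problem (1). The last two rows assume $N\ge\kappa^4$. The last also assumes $d\ge3$ and sufficiently large $\kappa$.

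| RESULT | IFO COMPLEXITY | REFERENCE |
|---|---|---|
| L-SVRE at each stage | $\tilde{\mathcal O}(n^2+n^{3/2}\kappa)$ | Alacaoglu & Malitsky (2022) |
| CSVRE | $\tilde{\mathcal O}(\kappa K+n\kappa^2+n(\kappa K)^{2/3})$ | [S] |
| Linear-span lower bound | no $\mathcal O(n\epsilon^{-\alpha})$ for $\alpha<1/4$ | Mavrothalassitis et al. (2024) |
| Upper bound | $\tilde{\mathcal O}(\min\{n^2,\Gamma K\sqrt N\})$ | Theorem 5.5 |
| Lower bound, all algorithms | $\tilde\Omega(\min\{n^2,\Gamma K\sqrt N\})$ | Theorem 5.2 |

**Paper Organization** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes the hard functions and the algorithm. Section 5 states the results, and Section 6 lists what remains open. All proofs are in the appendix.

## 2 RELATED WORK

### 2.1 CONTINUAL AND FINITE-SUM OPTIMIZATION

Mavrothalassitis et al. (2024) introduced continual finite-sum minimization and the sparse refreshing of full gradients. The paper [S] extended both to saddle points. Its bounds do not depend on the dimension.

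For a single finite sum, Palaniappan & Bach (2016) and Alacaoglu & Malitsky (2022) gave variance-reduced methods, and Han et al. (2024) gave lower bounds. Zhou (2026) recently settled the residual complexity of finite-sum monotone inclusions for linear-span methods. These lower bounds use chains whose dimension grows with the query budget. Our inner loop is an SVRG iteration with an inexact snapshot gradient. Its analysis through a shifted solution also appears in Zhou (2026).

### 2.2 CONTROL VARIATES AND SPARSE RECOVERY

Our estimator is a multilevel Monte Carlo scheme of the kind used for parametric integration by Heinrich & Sindambiwe (1999). Our three-dimensional hard family uses random bumps, as is standard in that area. Carlon et al. (2020) and Nobile et al. (2025) also build control variates from several past gradients. We select snapshots by determinant doubling, as in Abbasi-Yadkori et al. (2011). The inequality behind Lemma 5.3 combines the transportation formula of Burachik et al. (1999) with the estimate of Monteiro & Svaiter (2010) for enlargements of Lipschitz operators.

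The main lower bound uses restricted isometries and the block decomposition of Candès et al. (2006). It also adapts the usual argument for sparsity of Lasso solutions (Bickel et al., 2009). The new step is to turn these tools into a smooth convex-concave function that is hard to learn from queries.

## 3 NOTATIONS AND ASSUMPTIONS

Write $z=(x,y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ and $\mathcal Z=\mathcal X\times\mathcal Y$. Let $h_j=(\nabla_xf_j,-\nabla_yf_j)$ and $H_i=\frac1i\sum_{j\le i}h_j$, and let $z_i^*$ solve (1). Tildes hide powers of $\log(2+n+K)$. For a random vector $W$, put $\|W\|_{L^2}=(\mathbb E\|W\|^2)^{1/2}$.

**Assumption 3.1.** *The sets $\mathcal X,\mathcal Y$ are convex and compact. Each $f_j$ is $L$-smooth and $\mu$-strongly-convex-strongly-concave on $\mathbb R^{d_x}\times\mathbb R^{d_y}$, with $\mu>0$. Moreover, $\|\nabla f_j\|\le G$ on $\mathcal Z$.*

Smoothness and convexity are global, as in Definitions 3.1–3.3 of [S].

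**Definition 3.2.** *An algorithm knows $\mathcal Z,n,L,\mu,G,\epsilon$, and the components are fixed before it runs. At stage $i$, an IFO call returns $(f_j(z),\nabla f_j(z))$ for any chosen $j\le i$ and any $z$, feasible or not. The outputs must satisfy $\mu\,\mathbb E\|\hat z_i-z_i^*\|^2\le\epsilon$ for all $i$. We denote by $\mathsf Q$ the least worst-case expected number of calls, over instances satisfying Assumption 3.1 with $d_x+d_y\le d$.*

Replacing $f_j(z)$ by $f_j(\sqrt{\epsilon/\mu}\,z)/\epsilon$, we assume from now on that
$$\mu=\epsilon=1,\qquad L=\kappa,\qquad G=K.$$
Each $h_j$ is then $1$-strongly monotone and $\kappa$-Lipschitz. Since $\|h_j\|\le K$ on $\mathcal Z$, the diameter of $\mathcal Z$ is at most $2K$.

**Definition 3.3.** *A matrix $A$ is $R$-regular if $0.9\|c\|^2\le\|Ac\|^2\le1.1\|c\|^2$ for all $c$ with at most $R$ nonzero entries.*

## 4 METHODOLOGY

### 4.1 THE HARD FAMILY

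Each early component hides one vector at each of $T$ test points. Later components steer the saddle point through these points, where it depends on the average of the hidden vectors. We need the following object.

**Definition 4.1.** *Let $k,s,T$ be positive integers and $\tau_t=ts^{-3/2}$. A $(k,s,T)$-family consists of:*

- *fixed vectors $a_1,\dots,a_T\in\mathbb R^k$ with $\|a_t\|^2\le1.1$;*
- *a random matrix $U=[u_1,\dots,u_T]\in\mathbb R^{k\times T}$ with $\mathbb EU=0$ and $\|u_t\|^2\le1.1$;*
- *functions $\phi_U(v,\tau,y)$ on $\mathbb R^k\times\mathbb R\times\mathbb R^k$.*

*These must satisfy three conditions.*

*(H1) $\phi_U$ is convex in $x=(v,\tau)$, concave in $y$, and $10^4$-smooth.*

*(H2) $\nabla\phi_U(v,\tau_t,a_t)=(u_t,\tau_t,0)$ for all $t\in[T]$ and $\|v\|\le s^{-3}/64$.*

*(H3) Every randomized estimator $\hat U$ that makes at most $T/1000$ value-and-gradient queries to $\phi_U$ in expectation has $\mathbb E\|\hat U-U\|_F^2\ge0.4T$. Both expectations include the randomness of $U$.*

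A larger $s$ packs the test points more densely in $\tau$. We reach $s\asymp k/\log T$ as follows. Put
$$\zeta(a)=\int_0^a\min\{1,(b-1)_+\}\,db,\qquad \beta(a)=\cos(\min\{|a|,\pi\}),\qquad\psi(v)=\frac{\zeta(\sqrt s\|v\|)}s,$$
and define the scores
$$S_t(x)=\langle u_t,v\rangle-\psi(v)+\frac1s\,\beta\big(\sqrt s(\tau-\tau_t)\big).$$
Fix a $300s$-regular matrix $A=[a_1,\dots,a_T]$. Draw $U$ with independent $\mathcal N(0,1/k)$ entries, conditioned on being $300s$-regular. With $\mathcal C=\{c\in\mathbb R_+^T:\|c\|_1\le1\}$, let
$$\phi_U(x,y)=\psi(v)+\frac{\tau^2}2+\max_{c,c'\in\mathcal C}\Big\{\langle S(x),c\rangle-\frac12\|A(c-c')\|^2-\frac12\|Ac'-y\|^2\Big\}.\tag{2}$$
When $T>k$, the inner problem is not strongly concave in $c$. We show that its maximizer $c$ nevertheless has only $\mathcal O(s)$ nonzero entries at every $(x,y)$. This gives smoothness, and it also limits what a query reveals.

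### 4.2 THE ALGORITHM

We describe a routine, Refine, that halves the error of a stream of approximate solutions. It assumes $K\ge1/2$ and receives points $w_i\in\mathcal Z$ with $\|w_i-z_i^*\|_{L^2}\le2$, independent of its own randomness. The full algorithm chains $\mathcal O(\log(2+K))$ rescaled copies of Refine.

**Checkpoints.** Split the stages into epochs $\{\nu,\dots,2\nu-1\}$ for $\nu=1,2,4,\dots$, truncating the last at $n$. Set
$$b=\max\{1,\lfloor\nu/(8K)\rfloor\},\quad P=\lceil\nu/b\rceil,\quad\omega=2Kb/\nu,\quad N_\nu=\min\{\nu,K^2\}.$$
The checkpoints of the epoch are $\nu,\nu+b,\dots$, and there are at most $P$ of them. At level $\ell$, they are split into consecutive *windows* of $2^\ell$ checkpoints, the last of which may be shorter.

**Surrogates.** At checkpoint $i$ we define a level-$\ell$ surrogate $h_j^\ell$ for $h_j(w_i)$. The first checkpoint $o$ of the current level-$\ell$ window is always a snapshot.

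- *Option I.* Set $h_j^\ell=h_j(w_o)$.
- *Option II.* Let $\mathcal A$ be the set of other snapshots chosen so far in this window. Put $p_a=w_a-w_o$ and $M=I+\sum_{a\in\mathcal A}p_ap_a^\top$. If $p_i^\top M^{-1}p_i>1$, add $i$ to $\mathcal A$ and set $h_j^\ell=h_j(w_i)$. Otherwise set
$$h_j^\ell=h_j(w_o)+\sum_{a\in\mathcal A}c_a\big(h_j(w_a)-h_j(w_o)\big),\qquad c_a=p_a^\top M^{-1}p_i.\tag{3}$$

Under both options, $h_j^0=h_j(w_i)$.

**Parameters.** For Option I, take $q=1$ and $\gamma=\kappa^2$, or $\gamma=\kappa$ if the components are known to be decoupled. For Option II, take $q=1+d\log_2(1+4K^2P)$ and $\gamma=q\kappa$. Let $\bar\ell$ be the largest integer $\ell\ge0$ with $\gamma4^\ell\omega^2\le N_\nu$, or $0$ if there is none. Define
$$V_\ell=600(\gamma4^\ell\omega^2+\kappa^22^\ell),\qquad W_\ell=\begin{cases}4V_{\ell+1},&\ell<\bar\ell,\\2400(K^2+\kappa^22^{\bar\ell}),&\ell=\bar\ell,\end{cases}$$
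and $\alpha_\ell=\min\{1,16(\bar\ell+1)W_\ell/\nu\}$.

**Algorithm 1: Refine (one epoch)**

1. Draw independent $\xi_{j\ell}\sim\mathrm{Bernoulli}(\alpha_\ell)$ for $j<2\nu$ and $0\le\ell\le\bar\ell$. Cache every gradient that is evaluated.
2. At checkpoint $i$, with $h_j^{\bar\ell+1}:=0$, compute
$$\hat H=\frac1i\sum_{j\le i}\sum_{\ell=0}^{\bar\ell}\frac{\xi_{j\ell}}{\alpha_\ell}\big(h_j^\ell-h_j^{\ell+1}\big).$$
3. Put $\eta=1/(400\kappa^2)$ and $z=w_i$. Repeat $\lceil6/\eta\rceil$ times, with a fresh uniform $j\in[i]$:
$$z\leftarrow\Pi_{\mathcal Z}\big(z-\eta(h_j(z)-h_j(w_i)+\hat H)\big).$$
4. Output $z$ at stage $i$ and at all stages before the next checkpoint.

## 5 THEORETICAL ANALYSIS

We begin with the existence of hard families.

**Lemma 5.1.** *There is an absolute constant $C_1$ such that (2) defines a $(k,s,T)$-family whenever $T\ge100$ and $k\ge C_1s\log T$. A $(1,1,T)$-family exists for every $T$.*

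Embedding these families in a stream gives the lower bound.

**Theorem 5.2.** *There are absolute constants $c,C>0$ such that, for $d\ge3$, $\kappa\ge C$ and $N\ge\kappa^4$,*
$$\mathsf Q\ \ge\ c\,\min\Big\{n^2,\ \min\big\{(1+d/\log N)^{3/2}\sqrt\kappa,\ \kappa\big\}K\sqrt N\Big\}.$$
*This holds even if all $n$ components may be queried from the start.*

The upper bound rests on the following substitute for cocoercivity.

**Lemma 5.3.** *Let $h_1,\dots,h_i$ be monotone and $\kappa$-Lipschitz on the whole space, with mean $H_i$. Suppose finitely many points $z_a$ satisfy $\langle H_i(z_a)-H_i(z_{a'}),z_a-z_{a'}\rangle\le\mathcal E$ for all $a,a'$. If $\sum_ac_a=0$, then*
$$\Big(\frac1i\sum_{j\le i}\Big\|\sum_ac_ah_j(z_a)\Big\|^2\Big)^{1/2}\le\kappa\Big\|\sum_ac_az_a\Big\|+\|c\|_1\sqrt{2\kappa\mathcal E}.$$

It controls the error of the surrogates.

**Lemma 5.4.** *Under Assumption 3.1 and the input conditions of Refine, every window has at most $q$ snapshots. At every checkpoint $i$ and level $\ell\le\bar\ell$,*
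$$\mathbb E\Big[\frac1i\sum_{j\le i}\|h_j^\ell-h_j(w_i)\|^2\Big]\le V_\ell.$$

**Theorem 5.5.** *Under Assumption 3.1, chained copies of Refine achieve the accuracy of Definition 3.2 with the following expected numbers of IFO calls:*

- *$\tilde{\mathcal O}(d^{3/2}\sqrt\kappa\,K\sqrt N+d\kappa^2\min\{n,K\})$ with Option II;*
- *$\tilde{\mathcal O}(\kappa K\sqrt N+\kappa^2\min\{n,K\})$ with Option I;*
- *$\tilde{\mathcal O}(\sqrt\kappa\,K\sqrt N+\kappa^2\min\{n,K\})$ with Option I for decoupled components;*
- *$\tilde{\mathcal O}(n^2+n\kappa^2)$ if Step 2 computes $\hat H=H_i(w_i)$ exactly.*

When $N\ge\kappa^4$, the first term dominates in each bound. Together with Theorem 5.2, this determines the complexity.

**Corollary 5.6.** *For $d\ge3$, $\kappa\ge C$ and $N\ge\kappa^4$, we have $\mathsf Q=\tilde\Theta(\min\{n^2,\Gamma K\sqrt N\})$.*

The corollary shows how far the leading term $n\kappa^{2/3}K^{2/3}$ of CSVRE can be improved in this range. Indeed,
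$$\min\{n^2,\Gamma K\sqrt N\}\le n(\Gamma K)^{2/3}=n\min\{d\kappa^{1/3},\kappa^{2/3}\}K^{2/3}.$$
For $K\ge\kappa^6$, the two sides have the same order at $n=\lceil(\Gamma K)^{2/3}\rceil$. Up to logarithms, the coefficient $\kappa^{2/3}$ is therefore optimal for $d\ge\kappa^{1/3}$, and $d\kappa^{1/3}$ is the optimal coefficient in smaller dimension. The third bound of Theorem 5.5 shows that decoupled instances cannot exhibit this dependence on $d$.

## 6 CONCLUSION

For $d\ge3$, large $\kappa$ and $N\ge\kappa^4$, we have determined, up to logarithms, how dimension and conditioning affect the cost of continual strongly-convex-strongly-concave optimization. Our hard instances split the variables almost evenly between the players. We have not determined the complexity when one player has few variables and the other has many. The range $N<\kappa^4$ and the case $\mu=0$ are also left open.

## REFERENCES

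[S] *Efficient stochastic algorithms for continual finite-sum minimax optimization.* Manuscript.

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.

R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.

P. Bickel, Y. Ritov, A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 2009.

R. Burachik, C. Sagastizábal, B. Svaiter. ε-Enlargements of maximal monotone operators: theory and applications. In *Reformulation*, Kluwer, 1999.

E. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.

A. Carlon, L. Espath, R. Lopez, R. Tempone. Multi-iteration stochastic optimizers. arXiv:2011.01718, 2020.

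Y. Han, G. Xie, Z. Zhang. Lower complexity bounds of finite-sum optimization problems: the results and construction. *JMLR*, 2024.

S. Heinrich, E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity*, 1999.

I. Mavrothalassitis, S. Skoulakis, L. Dadi, V. Cevher. Efficient continual finite-sum minimization. ICLR, 2024.

R. Monteiro, B. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim.*, 2010.

F. Nobile, M. Raviola, N. Schaeffer. Stochastic gradient with least-squares control variates. arXiv:2507.20981, 2025.

B. Palaniappan, F. Bach. Stochastic variance reduction methods for saddle-point problems. NeurIPS, 2016.

Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.

## APPENDIX

Section A recalls two facts about regular matrices. Section B proves the lower bound, and Section C proves the upper bound.

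## A ESTABLISHED RESULTS

**Lemma A.1** (Baraniuk et al., 2008). *There is an absolute constant $C_0$ such that, for $T\ge2$ and $k\ge C_0R\log T$, a $k\times T$ matrix with independent $\mathcal N(0,1/k)$ entries is $R$-regular with probability at least $1/2$.*

**Lemma A.2** (after Candès et al., 2006). *If $A$ and $U$ are $R$-regular, then every $c\in\mathbb R^T$ satisfies $\|Uc\|\le2\|Ac\|+3\|c\|_1/\sqrt R$.*

*Proof.* Sort the entries of $c$ by decreasing magnitude and split them into blocks $c^0,c^1,\dots$ of $R$ entries. Since $\|c^l\|\le\|c^{l-1}\|_1/\sqrt R$, we have $\theta:=\sum_{l\ge1}\|c^l\|\le\|c\|_1/\sqrt R$. Regularity gives $\|Ac^0\|\le\|Ac\|+\sqrt{1.1}\,\theta$. Hence
$$\|Uc\|\le\sqrt{1.1/0.9}\,\|Ac^0\|+\sqrt{1.1}\,\theta\le2\|Ac\|+3\theta.\qquad\square$$

## B ANALYSIS OF THE LOWER BOUND

### B.1 SUPPORTING LEMMAS

The function $\psi$ is nonnegative, convex and $1$-smooth, with $\|\nabla\psi\|\le s^{-1/2}$. It vanishes for $\|v\|\le s^{-1/2}$. The function $\beta$ is $1$-smooth, with $|\beta|,|\beta'|\le1$.

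**Lemma B.1.** *At every $(x,y)$, each maximizer $(c,c')$ in (2) has $|\mathrm{supp}\,c|\le150s$.*

*Proof.* Put $\lambda=\psi(v)+1/s$ and $r=A(c-c')$. Since $1+\zeta(a)\ge\max\{1,a-1/2\}\ge a/2$, we have
$$s\lambda\ge1,\qquad\|v\|\le2\sqrt s\,\lambda,\qquad|S_t-\langle u_t,v\rangle|\le\lambda.$$
Compare $(c,c')$ with the feasible pair $(c',c')$. Using $\|c-c'\|_1\le2$ and Lemma A.2,
$$\tfrac12\|r\|^2\le\langle S,c-c'\rangle\le\|v\|\Big(2\|r\|+\frac6{\sqrt{300s}}\Big)+2\lambda\le4\sqrt s\,\lambda\|r\|+3s\lambda^2.$$
Thus $\|r\|\le9\sqrt s\,\lambda$.

Call $t$ *far* if $\sqrt s|\tau-\tau_t|\ge\pi$. Since $\sqrt s\,\tau_t=t/s$, at most $2\pi s+1\le8s$ indices are not far. If $c_t>0$, decreasing $c_t$ is feasible, so $S_t-\langle a_t,r\rangle\ge0$. For a far index this reads
$$\langle u_t,v\rangle-\langle a_t,r\rangle\ge\lambda.$$
Let $J$ be any set of at most $300s$ far indices in the support. The column submatrices $U_J$ and $A_J$ have norm at most $\sqrt{1.1}$, so
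$$\sqrt{|J|}\,\lambda\le\sqrt{1.1}\,(\|v\|+\|r\|)\le11\sqrt{1.1s}\,\lambda.$$
This forces $|J|\le134s$. Since $134s<300s$, the whole support contains at most $134s$ far indices, and at most $142s$ indices in all. $\square$

**Lemma B.2.** *The vectors $c$ and $y'=Ac'$ are the same for all maximizers in (2). The function $\phi_U$ is $10^4$-smooth, and*
$$\nabla_x\phi_U=(\nabla\psi(v),\tau)+\sum_tc_t\nabla S_t(x),\qquad\nabla_y\phi_U=y'-y.\tag{4}$$

*Proof.* Take maximizers at two points, which may coincide, and let $\Delta$ denote differences between them. Keep the notation $r=A(c-c')$. Adding the two first-order optimality conditions gives
$$D^2:=\|\Delta r\|^2+\|\Delta y'\|^2\le\langle\Delta S,\Delta c\rangle+\langle\Delta y,\Delta y'\rangle.\tag{5}$$
By Lemma B.1, $\Delta c$ has at most $300s$ nonzero entries. Since $A\Delta c=\Delta r+\Delta y'$, regularity yields $\|\Delta c\|\le2D$. Also, for every $x$,
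$$\Big\|\sum_t\Delta c_t\nabla S_t(x)\Big\|\le\|U\Delta c\|+\frac{2\|\Delta c\|_1}{\sqrt s}\le36\|\Delta c\|.\tag{6}$$
Integrating (6) along a segment gives $\langle\Delta S,\Delta c\rangle\le72D\|\Delta x\|$. Then (5) gives $D\le73\|\Delta z\|$.

Taking $\Delta z=0$ proves uniqueness, and Danskin's theorem gives (4). For fixed $c\in\mathcal C$, the first expression in (4) is $2$-Lipschitz in $x$. Using (6) once more,
$$\|\Delta\nabla\phi_U\|\le(2+36\cdot146+74)\|\Delta z\|\le10^4\|\Delta z\|.\qquad\square$$

### B.2 PROOF OF LEMMA 5.1

Choose $C_1$ so that Lemma A.1 applies with $R=300s$ and so that $k\ge150s\log(T+1)$. Then $A$ exists, and the event on which $U$ is conditioned has probability at least $1/2$. The law of $U$ is symmetric, so $\mathbb EU=0$. Regularity bounds the column norms.

**(H1).** For fixed $(c,c')$, the part of (2) that depends on $x$ is
$$\langle Uc,v\rangle+(1-\|c\|_1)\psi(v)+\frac{\tau^2}2+\frac1s\sum_tc_t\beta\big(\sqrt s(\tau-\tau_t)\big).$$
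This is convex because $\|c\|_1\le1$ and $\beta$ is $1$-smooth. So the maximum is convex in $x$. For fixed $x$, the objective is jointly concave in $(c,c',y)$, so the maximum is concave in $y$. Lemma B.2 gives smoothness.

**(H2).** Let $\tau=\tau_t$, $y=a_t$ and $\|v\|\le s^{-3}/64$. Then $\psi(v)=0$ and $S_t>0$. For $t'\ne t$,
$$S_t-S_{t'}\ge\frac{1-\cos(1/s)}s-3\|v\|\ge\Big(\frac13-\frac3{64}\Big)s^{-3}>0.$$
The inner objective is therefore at most $S_t$. This value is attained when $c$ and $c'$ both equal the $t$-th basis vector. Formula (4) gives the claim.

**(H3).** Suppose we are told the support $J$ of $c$ at a query point. We can then answer the query with at most $2k$ linear measurements of $U$, in three steps.

1. Measure $\langle u_t,v\rangle$ for each $t\in J$.
2. Solve (2) with $c$ restricted to $J$. By Lemma B.2, this recovers the value, $c$ and $y'$.
3. Measure the $k$ entries of $Uc$ and apply (4).

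Let $p=\lfloor T/100\rfloor$ and $M=2kp$. Fix the estimator's random seed. Fix also a list of $p$ subsets of $[T]$, each of size at most $150s$. There are at most $(T+1)^{150sp}\le e^{M/2}$ such lists.

Run the estimator for at most $p$ queries, answering by the three steps with the listed sets, whether or not they are correct. Let $\Xi$ be its output divided by its Frobenius norm. If there is no nonzero output, let $\Xi$ be a fixed matrix of norm one.

Consider first the unconditioned Gaussian law of $U$. For a fixed list, $\Xi$ depends on at most $M$ adaptive linear measurements of the standard Gaussian vector $\sqrt k\,U$. Treat $\Xi$ as one more measurement, and orthonormalize the measurements in order. The responses are then independent standard normals. Hence $k\langle\Xi,U\rangle^2$ is stochastically dominated by $\chi^2_{M+1}$, and
$$\mathbb P(\chi^2_{M+1}\ge20M)\le2^{(M+1)/2}e^{-5M}\le e^{-4M}.$$
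Take a union bound over lists, and then condition on regularity. With probability at least $1-2e^{-7M/2}\ge0.9$, every list satisfies
$$\langle\Xi,U\rangle^2\le20M/k\le0.4T.$$

By Markov's inequality, the actual run makes at most $p$ queries with probability at least $0.9$. In that case some list reproduces the run, and $\hat U$ is a multiple of the corresponding $\Xi$. So with probability at least $0.8$,
$$\|U-\hat U\|_F^2\ge\|U\|_F^2-\langle\Xi,U\rangle^2\ge0.9T-0.4T=0.5T.$$
This proves (H3).

**The case $k=s=1$.** Let the $u_t$ be independent uniform signs and let $a_t=0$. With $w=(8v,\tau)$ and $w_t=(u_t/8,t)$, define
$$\phi_U=\frac12\|w\|^2+\frac1{32}\sum_t\zeta\big(3-16\|w-w_t\|^2\big).$$
The $t$-th summand is supported on $\|w-w_t\|^2\le1/8$, where $|\tau-t|<1/2$. So the supports are disjoint. On the $t$-th support, the gradient in $w$ is $w-\zeta'\cdot(w-w_t)$, and the Hessian is almost everywhere
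$$(1-\zeta')I+32\zeta''\cdot(w-w_t)(w-w_t)^\top.$$
This lies between $0$ and $5I$, which gives (H1).

For $\tau=t$ and $|v|\le1/64$, we have $\|w-w_t\|\le1/4$ and hence $\zeta'=1$. The gradient in $w$ is then $w_t$, which gives (H2). Finally, a response depends on at most one sign, whose index is determined by $\tau$. Unrevealed signs remain uniform, so $\mathbb E\|\hat U-U\|_F^2\ge T-T/1000$. $\square$

### B.3 PROOF OF THEOREM 5.2

**Parameters.** Take a small absolute constant $c_0>0$, and then take $C$ large. Put $m=\lfloor c_0N\rfloor$ and $\bar\kappa=c_0\kappa\ge1$. Set
$$k=\lfloor(d-1)/2\rfloor,\qquad s=\big\lfloor\min\{k/(C_1\log N),\ \bar\kappa^{1/3}\}\big\rfloor.$$
If this gives $s=0$, use $k=s=1$ instead. In both cases $2k+1\le d$, $s^3\le\bar\kappa$, and
$$s=\Omega\big(\min\{1+d/\log N,\ \kappa^{1/3}\}\big).\tag{7}$$
Define
$$\sigma=10\sqrt m,\qquad\rho=\frac\sigma{\sqrt{\bar\kappa s^3}},\qquad T=\min\{m,\lfloor c_0K/\rho\rfloor\},\qquad b=\lfloor m/T\rfloor.$$
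Since $K/\rho\ge\sqrt\kappa/10$, we have $100\le T\le N$ for large $C$. Lemma 5.1 then provides a $(k,s,T)$-family. The assumption $N\ge\kappa^4$ gives $\sigma\ge10\sqrt{c_0/2}\,\kappa^2$, while $\bar\kappa s^3\le c_0^2\kappa^2$. For small $c_0$, therefore,
$$200\,\bar\kappa/\sigma\le s^{-3}/64.\tag{8}$$

**The stream.** Let
$$\mathcal X=\{\|v\|\le200\}\times[\rho,T\rho],\qquad\mathcal Y=\{\|y\|\le2\rho\},\qquad f_0=\tfrac12\|x\|^2-\tfrac12\|y\|^2.$$
Draw independent copies $U_1,\dots,U_m$ of $U$. For $j\le m$, set
$$f_j=f_0+\Phi_j,\qquad\Phi_j(v,\tau,y)=\frac{\sigma^2}{\bar\kappa}\,\phi_{U_j}\Big(\frac{\bar\kappa v}\sigma,\frac{\sqrt{\bar\kappa}\,\tau}\sigma,\frac y\rho\Big).$$
Put $i_t=m+tb$, so that $i_T\le2m\le n$. Define $\Lambda_0=0$ and
$$\Lambda_t(z)=-(m+i_t)t\rho\,\tau+i_t\rho\langle a_t,y\rangle\qquad(t\in[T]).$$
For $i_{t-1}<j\le i_t$, set $f_j=f_0+(\Lambda_t-\Lambda_{t-1})/b$. All remaining components equal $f_0$. Only the first $m$ components are random.

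**Assumption 3.1 holds.** Every component is $1$-strongly-convex-strongly-concave. The three scale factors inside $\phi_{U_j}$ are at most $\bar\kappa/\sigma$, because $1\le s^3\le\bar\kappa$. So every component has smoothness constant at most $1+10^4\bar\kappa\le\kappa$.

By (8), every rescaled feasible point lies within distance $4$ of a point covered by (H2). Then (H1) and the chain rule give $\|\nabla\Phi_j\|=\mathcal O(\sigma+T\rho)$ on $\mathcal Z$. The same bound holds for $\nabla f_0$. Also,
$$\|\nabla(\Lambda_t-\Lambda_{t-1})\|/b\le9m\rho/b\le18T\rho.$$
The implied constants do not depend on $c_0$, and $\sigma+T\rho\le(10\sqrt{c_0}+c_0)K$. Thus all gradients have norm at most $K$ on $\mathcal Z$ when $c_0$ is small.

**Accurate outputs estimate the hidden average.** Let $B=m^{-1/2}\sum_{j\le m}U_j$, with columns $B_t$, and let $\theta_t=10m/i_t\in[5,10]$. By (H2) and (8), for $\|v\|\le200$,
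$$\nabla\Phi_j(v,t\rho,\rho a_t)=(\sigma u_{jt},\,t\rho,\,0),$$
where $u_{jt}$ is the $t$-th column of $U_j$. Since $g_{i_t}=f_0+(\sum_{j\le m}\Phi_j+\Lambda_t)/i_t$, it follows that
$$\nabla g_{i_t}(v,t\rho,\rho a_t)=(v+\theta_tB_t,\,0,\,0).$$
Whenever $\|B_t\|\le20$, the saddle point at stage $i_t$ is therefore $(-\theta_tB_t,\,t\rho,\,\rho a_t)$.

Consider any algorithm satisfying Definition 3.2. Let $\hat B_t$ be the projection of $-\hat v_{i_t}/\theta_t$ onto the ball of radius $20$. If $\|B_t\|\le20$, its error is at most $\|\hat z_{i_t}-z_{i_t}^*\|/5$. Otherwise its error is at most $2\|B_t\|$.

The vectors $u_{jt}$ are centered and independent over $j$, so expanding the fourth power gives $\mathbb E\|B_t\|^4\le3(1.1)^2\le4$. Hence
$$\mathbb E\|\hat B-B\|_F^2\le T\Big(\frac1{25}+\frac{4\cdot4}{20^2}\Big)=0.08T.\tag{9}$$

**Estimating the average needs many calls.** Let $\mathcal T$ consist of the algorithm's seed and its entire transcript. Each response depends on at most one $U_j$, whose index is determined by the preceding history. By induction over the calls, the $U_j$ are conditionally independent given $\mathcal T$. The conditional mean minimizes squared error, so
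$$\mathbb E\|\hat B-B\|_F^2\ge\frac1m\sum_{j\le m}\mathbb E\big\|U_j-\mathbb E[U_j\mid\mathcal T]\big\|_F^2.\tag{10}$$

Suppose the expected number of calls is at most $mT/2000$. Then at least $m/2$ indices $j\le m$ receive at most $T/1000$ calls in expectation. For such a $j$, an estimator with access only to $\phi_{U_j}$ can draw the other matrices, simulate the algorithm, and return $\mathbb E[U_j\mid\mathcal T]$. By (H3), the right side of (10) is at least $0.2T$. This contradicts (9). The argument did not use the order in which components become available.

We conclude that
$$\mathsf Q\ge\frac{mT}{2000}=\Omega\big(\min\{N^2,\ s^{3/2}\sqrt\kappa\,K\sqrt N\}\big).$$
If $N\ne n$, then $N^2=K^4\ge\kappa K\sqrt N$, so the second entry is the minimum. We may therefore replace $N^2$ by $n^2$. Substituting (7) completes the proof. $\square$

## C ANALYSIS OF THE ALGORITHM

### C.1 SUPPORTING LEMMA

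The following is a variant of Lemma B.1 of [S].

**Lemma C.1.** *Let $a,a',i\ge\nu$ and $\theta\ge2K\max\{|a-i|,|a'-i|\}/\nu$. Then*
$$\|z_a^*-z_{a'}^*\|\le2\theta,\qquad\langle H_i(z_a^*)-H_i(z_{a'}^*),z_a^*-z_{a'}^*\rangle\le4\theta^2.$$

*Proof.* On $\mathcal Z$ we have $\|H_a-H_i\|\le2K|a-i|/\max\{a,i\}\le\theta$, and likewise for $a'$. The optimality conditions give $\langle H_a(z_a^*)-H_{a'}(z_{a'}^*),z_a^*-z_{a'}^*\rangle\le0$. Hence
$$\|z_a^*-z_{a'}^*\|^2\le\langle H_i(z_a^*)-H_i(z_{a'}^*),z_a^*-z_{a'}^*\rangle\le2\theta\|z_a^*-z_{a'}^*\|,$$
which implies both claims. $\square$

### C.2 PROOF OF LEMMA 5.3

Let $Z$ be a random point of $\{z_a\}$, with mean $\bar z$ and independent copy $Z'$. Put
$$e_j=\mathbb Eh_j(Z)-h_j(\bar z),\qquad\varepsilon_j=\tfrac12\mathbb E\langle h_j(Z)-h_j(Z'),Z-Z'\rangle.$$
For $u=\bar z+e_j/(2\kappa)$, monotonicity and the Lipschitz bound give
$$0\le\mathbb E\langle h_j(Z)-h_j(u),Z-u\rangle=\varepsilon_j+\langle\mathbb Eh_j(Z)-h_j(u),\bar z-u\rangle\le\varepsilon_j-\frac{\|e_j\|^2}{4\kappa}.$$
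Averaging over $j$ yields $\frac1i\sum_j\|e_j\|^2\le2\kappa\mathcal E$.

For $c\ne0$, apply this to the two distributions $2c^\pm/\|c\|_1$, where $c^\pm$ are the positive and negative parts of $c$. Then
$$\sum_ac_ah_j(z_a)=\frac{\|c\|_1}2\big(h_j(\bar z^+)-h_j(\bar z^-)+e_j^+-e_j^-\big),\qquad\frac{\|c\|_1}2(\bar z^+-\bar z^-)=\sum_ac_az_a.$$
Minkowski's inequality finishes the proof. $\square$

### C.3 PROOF OF LEMMA 5.4

Put $m=2^\ell$ and $e_a=w_a-z_a^*$. Lemma C.1 applies within the window with $\theta=m\omega$.

**Option I.** There is one snapshot. We claim that
$$\frac1i\sum_{j\le i}\|h_j(z_o^*)-h_j(z_i^*)\|^2\le4\gamma m^2\omega^2.$$
For $\gamma=\kappa^2$, use the first bound of Lemma C.1. For decoupled components, $h_j$ is the gradient of a convex $\kappa$-smooth function. Cocoercivity and the second bound of Lemma C.1 then give the claim with $\gamma=\kappa$.

Replacing $z_o^*,z_i^*$ by $w_o,w_i$ adds at most $4\kappa$ to the root mean square. Finally, $(2\sqrt\gamma\,m\omega+4\kappa)^2\le V_\ell$.

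**Option II.** Each new snapshot at least doubles $\det M$. Since $\det M\le(1+4K^2P)^d$, there are at most $q$ snapshots.

If $i$ is a snapshot, the error is zero. Otherwise the coefficients in (3) satisfy
$$p_i-\sum_{a\in\mathcal A}c_ap_a=M^{-1}p_i,\qquad\sum_{a\in\mathcal A}c_a^2+\|M^{-1}p_i\|^2=p_i^\top M^{-1}p_i\le1.$$
Extend them by $c_o=1-\sum_{a\in\mathcal A}c_a$ and $c_i=-1$. Then $h_j^\ell-h_j(w_i)=\sum_ac_ah_j(w_a)$, and
$$\sum_ac_a=0,\qquad\Big\|\sum_ac_aw_a\Big\|\le1,\qquad\|c\|_1\le4\sqrt q.$$
By Cauchy–Schwarz,
$$\sum_a|c_a|\|e_a\|\le\mathcal R:=\|e_i\|+(1+\sqrt m)\|e_o\|+\Big(\sum_{a\in\text{window}}\|e_a\|^2\Big)^{1/2}.$$
The window is deterministic, so $\|\mathcal R\|_{L^2}\le8\sqrt m$.

Replacing each $w_a$ by $z_a^*$ changes $\sum_ac_ah_j(w_a)$ by at most $\kappa\mathcal R$. Moreover, $\|\sum_ac_az_a^*\|\le1+\mathcal R$. Lemma 5.3 with $\mathcal E=4m^2\omega^2$ now gives, for every outcome,
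$$\Big(\frac1i\sum_{j\le i}\|h_j^\ell-h_j(w_i)\|^2\Big)^{1/2}\le\kappa(1+2\mathcal R)+\sqrt{128q\kappa}\,m\omega.$$
The expected square is at most $578\kappa^2m+256q\kappa m^2\omega^2\le V_\ell$. $\square$

### C.4 PROOF OF THEOREM 5.5

**Accuracy of the estimator.** Condition on the input stream, which determines all surrogates. The $\xi_{j\ell}$ remain independent, and the levels telescope. So $\hat H$ has conditional mean $H_i(w_i)$.

For $\ell<\bar\ell$, Lemma 5.4 gives $\mathbb E\frac1i\sum_j\|h_j^\ell-h_j^{\ell+1}\|^2\le W_\ell$. At level $\bar\ell$, this quantity is at most $K^2$ if $\bar\ell=0$. Otherwise it is at most $2K^2+2V_{\bar\ell}$, and $\gamma4^{\bar\ell}\omega^2\le K^2$. In both cases it is at most $W_{\bar\ell}$. Hence $e=\hat H-H_i(w_i)$ satisfies
$$\mathbb E\|e\|^2\le\sum_{\ell=0}^{\bar\ell}\frac{1-\alpha_\ell}{\alpha_\ell}\cdot\frac{W_\ell}\nu\le\frac1{16}.$$

**Accuracy of Refine.** Condition on $w_i$ and $\hat H$. Let $\tilde z$ solve the variational inequality for $H_i+e$ on $\mathcal Z$. Strong monotonicity gives $\|\tilde z-z_i^*\|\le\|e\|$.

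The direction in Step 3 has mean $H_i(z)+e$ and variance at most $\kappa^2\|z-w_i\|^2$. Since projection is nonexpansive, the next iterate satisfies
$$\begin{aligned}\mathbb E\|z^+-\tilde z\|^2&\le(1-2\eta+\eta^2\kappa^2)\|z-\tilde z\|^2+\eta^2\kappa^2\|z-w_i\|^2\\&\le(1-\eta)\|z-\tilde z\|^2+\frac\eta{200}\|w_i-\tilde z\|^2.\end{aligned}$$
After $\lceil6/\eta\rceil$ steps, the expected squared distance to $\tilde z$ is at most $(\exp(-6)+1/200)\|w_i-\tilde z\|^2\le\|w_i-\tilde z\|^2/100$. At a checkpoint, therefore,
$$\|\hat z_i-z_i^*\|_{L^2}\le\frac14+\frac1{10}\Big(2+\frac14\Big)<\frac12.$$
Since $b-1\le\nu/(8K)$, Lemma C.1 shows that the saddle point moves by at most $1/2$ before the next checkpoint. So Refine has $L^2$ error at most $1$ at every stage.

**Cost of an epoch.** The definitions give
$$P\le\min\{\nu,16K+1\},\qquad\omega P\le4K,\qquad2^{\bar\ell}\le P.$$
Level $\ell$ samples at most $2\nu\alpha_\ell$ components in expectation. Each is evaluated only at snapshots of levels $\ell$ and $\ell+1$, so at no more than $4qP/2^\ell$ points.

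For $\ell<\bar\ell$, we have $\sqrt\gamma\,2^\ell\omega\le\sqrt{N_\nu}$. Thus
$$\nu\alpha_\ell/2^\ell=\tilde{\mathcal O}(\gamma2^\ell\omega^2+\kappa^2)=\tilde{\mathcal O}(\omega\sqrt{\gamma N_\nu}+\kappa^2).$$
For $\ell=\bar\ell$, we have $\nu\alpha_\ell=\tilde{\mathcal O}(N_\nu+\kappa^22^\ell)$ and $\gamma4^{\ell+1}\omega^2>N_\nu$, which give the same bound. Step 3 adds $\mathcal O(\kappa^2P)$ calls. The epoch therefore costs
$$\tilde{\mathcal O}\big(q\sqrt\gamma\,K\sqrt{N_\nu}+q\kappa^2\min\{\nu,K\}\big)\tag{11}$$
in expectation. Computing $\hat H$ exactly costs $\mathcal O(\nu^2+\nu\kappa^2)$ instead.

**Chaining.** Let $\delta_0$ be the least number in $\{1,2,4,\dots\}$ with $\delta_0\ge2K$. Any fixed feasible point has error at most $\delta_0$ at every stage. If $\delta_0=1$, no calls are needed.

Otherwise, for each $\delta=\delta_0/2,\dots,2,1$, run an independent copy of Refine on the components $f_j(\delta z)/\delta^2$. These have the same $\kappa$ and gradient bound $K/\delta>1/2$. At each stage, run the copies in this order and feed each the rescaled output of the preceding one. The first copy receives the fixed point.

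Each input stream is independent of the copy that receives it. By induction, copy $\delta$ has $L^2$ error at most $\delta$ in the original coordinates, so the last copy meets Definition 3.2.

Summing (11) over epochs and copies adds only logarithmic factors. The values of $q\sqrt\gamma$ are $\tilde{\mathcal O}(d^{3/2}\sqrt\kappa)$ for Option II, $\kappa$ for Option I, and $\sqrt\kappa$ for decoupled components. Together with the cost of the exact variant, this gives the four stated bounds. $\square$
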